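# The Cost of Finite Episodes When Learning to Collaborate in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-agent MDP model of Radanovic et al. (2019), in which a learner commits to a stationary policy for each episode of $M$ rounds while its partner slowly adapts. Their guarantee on the joint return contains an error of order $\omega/M$, where $\omega$ is the mixing time, and this error does not decay with the number of episodes. We determine how far it can be reduced. Unless NP = RP, the smallest per-episode loss that a polynomial-time learner can guarantee against the best fixed policy is $\Theta(\min\{1,\omega^2/M^2\})$. For $1\ll\omega\ll M$, the leading constant lies between $\ln 2$ and $2\ln 2$.

This is one case of a general result. For every weighting of the rounds and every mixing time $\omega\ge1$, the optimal loss is within a universal constant factor of an explicit distance between the weights and the geometric distributions. For long episodes, our upper and lower bounds differ by a factor of $2+o(1)$. Learning with a suitable discount factor is therefore essentially optimal among all efficient methods.

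## 1. Introduction

An AI agent that works with a person is easier to anticipate if it announces one rule of behavior and follows it for a whole task. A driving assistant, for example, should react to a traffic situation in the same way at the beginning and at the end of a trip. Tasks are finite, however, and the best rule for the long run need not be the best rule for one trip.

Radanovic, Devidze, Parkes and Singla (2019) model such a collaboration as an episodic MDP with a common reward. In each of $T$ episodes:

1. the learner $\mathcal A_1$ and its partner $\mathcal A_2$ commit to stationary policies;
2. the policies are executed for $M$ rounds;
3. $\mathcal A_1$ observes the policy of $\mathcal A_2$.

If the partner's policy changes by $O(T^{-\alpha})$ per episode and the MDP is $(\lambda,\mu)$-smooth, their algorithm ExpDRBias obtains an average return of

$$
\bar V\ \ge\ \frac{\lambda}{1+\mu}\,\mathrm{OPT}-O\big(T^{\max\{-3\alpha/7,\,-3/4\}}\big)-O(\omega/M). \tag{1}
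$$

Over a long collaboration only the second error term survives. A learner with unlimited computation can compete with the best fixed policy at a vanishing loss per episode, by running an experts algorithm on a fine grid of policies. We ask what an efficient learner can achieve.

### 1.1 Overview of Our Approach

The upper bound is elementary. The $M$-round return and the discounted return with $\gamma=1-1/M$ agree to first order, so the learner can optimize the latter.

Most of the paper shows that no efficient method does substantially better. A stationary policy has no memory, but it can store information in the state if the MDP allows this. We give an MDP a storage channel that works only for an agent who has solved a Label Cover instance. Any example in which memory helps then becomes a hardness result with the same gap. Mixing erases the channel at random times, so we must find out how much a regularly erased memory can help. A stability estimate for the memoryless property of geometric distributions answers this question.

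**Contributions.** We show that every learner with sublinear average-reward regret, including ExpDRBias, loses $\Omega(\omega/M)$ per episode on a two-state MDP (Proposition 2). We characterize the optimal loss of efficient learners for arbitrary round weights (Theorem 4), which gives the rate $\omega^2/M^2$ for episodes of fixed length (Corollary 1). The exponent 2 remains optimal if factors polynomial in the number of states are allowed (Theorem 5). For MDPs that mix through resets, we also identify the exact threshold for estimating the best stationary return (Theorem 2). These lower bounds hold even if the partner never changes its policy.

## 2. The Setting

An MDP has states $S$, action sets $A_1$ and $A_2$, a transition kernel $P$, rewards in $[0,1]$, and an initial distribution $d$. The learner is given a rational description of it, of length $n$. Policies are stationary and may be randomized. A pair $\pi=(\pi^1,\pi^2)$ induces a transition matrix $P_\pi$ and a column vector $r_\pi$ of expected rewards. For a fixed $\alpha>0$, the partner satisfies

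$$
\rho_2:=\max_{t>1,\,s}\|\pi^2_t(s)-\pi^2_{t-1}(s)\|_1\le T^{-\alpha}.
$$

### 2.1 Objective

We number rounds from 0 and fix a probability distribution $w=(w_k)_{k\ge0}$ of *round weights*. The return is

$$
V(\pi)=\sum_{k\ge0}w_k\; dP_\pi^k r_\pi ,
$$

and $\mathrm{OPT}=\max_\pi V(\pi)$. Episodes of length $M$ correspond to $w_k=1/M$ for $k<M$. An independent random length $L$ corresponds to $w_k=\Pr[L>k]/\mathbb E L$. The geometric weights $g^\gamma_k=(1-\gamma)\gamma^k$ give the discounted return, which we denote by $J_\gamma$.

The *return regret* is

$$
R_V(T)=\max_{\pi^1}\sum_{t=1}^T\big[V(\pi^1,\pi^2_t)-V(\pi^1_t,\pi^2_t)\big].
$$

### 2.2 Mixing Time and Distance to Discounting

Let $\omega\in[1,\infty]$ and $\theta=e^{-1/\omega}$. As in Even-Dar et al. (2009) and Radanovic et al. (2019), the MDP has *mixing time* $\omega$ if

$$
\|(x-x')P_\pi\|_1\le\theta\,\|x-x'\|_1
$$

for all $\pi$ and all state distributions $x,x'$. The case $\omega=\infty$ imposes no condition.

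**Definition 1.** The *optimal loss* $\mathcal L(w,\omega)$ is the infimum of all $\Delta\ge0$ with the following property. There are $c>0$ and a possibly randomized learner, running in time $\mathrm{poly}(n,T)$, such that

$$
\mathbb E R_V(T)\le \Delta\, T+\mathrm{poly}(n)\,T^{1-c}
$$

for every MDP with mixing time $\omega$ and every admissible partner.

Our bounds on $\mathcal L$ do not depend on $\alpha$. They use the quantities

$$
D_\gamma=\sum_{k\ge0}\theta^k\,|w_k-g_k^\gamma|,\qquad D=\inf_{0\le\gamma<1}D_\gamma,\qquad p=\sum_{k\ge0}\theta^kw_k .
$$

We call $D$ the *distance to discounting*. It vanishes exactly when $w$ is geometric. The number $p$ measures the share of an episode that passes before the chain mixes. If $\theta<1$, then $D_\gamma\to p$ as $\gamma\to1$, so the infimum may also include $\gamma=1$ with $g^1=0$.

**Proposition 1.** *For episodes of length $M\ge2$, we have $p\le(\omega+1)/M$ and*

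$$
\tfrac1{200}\min\{1,\omega^2/M^2\}\ \le\ D\ \le\ D_{1-1/M}\ \le\ \omega^2/M^2 .
$$

*If $\omega\to\infty$ and $M/\omega\to\infty$, then $D=(\ln2+o(1))\,\omega^2/M^2$.*

*Proof.* See Appendix B. ∎

## 3. Smoothness and Average-reward Dynamics

**Average-reward Regret.** Radanovic et al. minimize a regret $R(T)$ that is defined like $R_V(T)$, with the long-run average reward $\eta$ in place of $V$. This choice forces a first-order loss.

**Proposition 2.** *Let $1\le\omega\le M$. There is a two-state MDP with mixing time $\omega$ and $|A_2|=1$ in which $R(T)=o(T)$ implies $\liminf_T R_V(T)/T\ge \omega/(7M)$.*

*Proof.* Put $q=1-\theta\le1/\omega$ and $\epsilon=\omega/(100M)$. Episodes start in state 0. There, the action *stay* pays $\frac12-\epsilon$ and keeps the state. The action *move* pays 0 and switches to state 1 with probability $q$. State 1 pays 1 and switches back with probability $q$.

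If *move* has probability $x$, the contraction coefficient is $|1-q-xq|\le\theta$, and

$$
\eta(x)=\frac12-\epsilon\,\frac{1-x}{1+x}.
$$

Sublinear $R(T)$ forces the average of $1-x_t$ to zero. Since $V$ is a polynomial in $x$, the average return tends to

$$
V(1)=\frac12-\frac{1-(1-2q)^M}{4qM}\le\frac12-\frac{(1-1/e)\,\omega}{4M}.
$$

Comparing with $V(0)=\frac12-\epsilon$ proves the claim. ∎

**Smoothness.** Call an MDP $(\lambda,\mu)$-*smooth for returns* if some $\pi^{1*}$ satisfies $V(\pi^{1*},\pi^2)\ge\lambda\,\mathrm{OPT}-\mu V(\pi^1,\pi^2)$ for all $\pi^1,\pi^2$. Summing over episodes, as in Radanovic et al., gives

$$
\bar V\ge\frac{\lambda}{1+\mu}\,\mathrm{OPT}-\frac{R_V(T)}{(1+\mu)T}. \tag{2}
$$

Bound (1) assumes smoothness for $\eta$ instead, and that assumption alone cannot give an error below $p$. To see this, let the initial state be left with probability $1-\theta$ per round for an absorbing state with reward 0. Let the partner choose whether the initial state pays 0 or 1. Then $\eta\equiv0$ and $\mathrm{OPT}=p$, and the partner can force $\bar V=0$. We therefore measure the learner by $R_V$.

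Our hard instances have $|A_2|=1$. They are $(1,0)$-smooth in both senses, and (2) is an equality for them.

## 4. Learning Algorithm

For $\gamma\in[0,1)$, the *surrogate MDP* has the original rewards and the kernel $\gamma P(s,a^1,a^2,\cdot)+(1-\gamma)d$.

> **Algorithm 1: Disc.**
> **Input:** a discount factor $\gamma$ and a base learner for average-reward regret.
> Start the base learner on the surrogate MDP. In each episode, commit to the policy that it proposes, and then pass it the observed policy $\pi_t^2$.

**Theorem 1.** *If the base learner has regret $R(T)$ in the surrogate MDP, then Disc satisfies $R_V(T)\le R(T)+2D_\gamma T$. In particular, $\mathcal L(w,\omega)\le2D$.*

*Proof.* The surrogate has contraction coefficient at most $\gamma\theta$ and stationary distribution $(1-\gamma)\sum_k\gamma^kdP_\pi^k$. Its average reward is therefore $J_\gamma(\pi)$.

If $\theta<1$, mixing in the original MDP gives $|dP^k_\pi r_\pi-\eta(\pi)|\le\theta^k$. Both $w$ and $g^\gamma$ sum to one, so

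$$
|V(\pi)-J_\gamma(\pi)|=\Big|\sum_k(w_k-g^\gamma_k)\big(dP_\pi^kr_\pi-\eta(\pi)\big)\Big|\le D_\gamma .
$$

If $\theta=1$, the same holds with 0 in place of $\eta(\pi)$. This proves the first claim.

For the second claim, let the base learner maximize $J_\gamma(\cdot,\pi^2_{t-1})$ by linear programming. By coupling the partner's actions, replacing $\pi^2_{t-1}$ with $\pi^2_t$ changes $J_\gamma$ by at most

$$
\sum_kg_k^\gamma(k+1)\frac{\rho_2}{2}=\frac{\rho_2}{2(1-\gamma)}.
$$

Hence $R(T)\le1+T^{1-\alpha}/(1-\gamma)$. Now take the infimum over rational $\gamma$. ∎

One may also use ExpDRBias as the base learner, which keeps the learner's policy changes gradual. Theorem 2 of Radanovic et al. bounds its regret by $O(T^{\max\{1-3\alpha/7,\,1/4\}})$. With $\gamma=1-1/M$, the return regret exceeds this by at most $2T\omega^2/M^2$.

## 5. Hardness Results

From now on the partner has a single action, which we omit from the notation. In Sections 5.1–5.3 we allow any $\theta\in[1/3,1]$.

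### 5.1 Reset MDPs and Informed Policies

A *reset MDP* is given by a base kernel $B$ and a distribution $\nu$, and has transitions

$$
P(s,a,\cdot)=\theta B(s,a,\cdot)+(1-\theta)\nu .
$$

It satisfies the mixing condition because $(x-x')P_\pi=\theta(x-x')B_\pi$. By induction,

$$
dP_\pi^k=\theta^kdB_\pi^k+(1-\theta)\sum_{j<k}\theta^j\nu B_\pi^j .
$$

With $W_k=\sum_{j\ge k}w_j$, this gives

$$
V(\pi)=\sum_k(u_kd+v_k\nu)B_\pi^kr_\pi,\qquad u_k=\theta^kw_k,\quad v_k=(1-\theta)\theta^kW_{k+1}. \tag{3}
$$

Here $k$ is the *age*, that is, the time since the start or the latest reset. The sequence $z=u+v$ is a probability distribution with tails $Z_k=\sum_{j\ge k}z_j=\theta^kW_k$. Note that $\|u\|_1=p$.

An *informed policy* $\sigma(a\mid s,s_0,k)$ also sees the age $k$ and the state $s_0$ that it occupied at age 0. Its return is

$$
V(\sigma)=\sum_{s_0,\,k}\big(u_kd(s_0)+v_k\nu(s_0)\big)\,\mathbb E^{\sigma,B}_{s_0}\,[r(s_k,a_k)].
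$$

Let $\mathrm{REL}\ge\mathrm{OPT}$ be the supremum of these returns. We can compute REL to any fixed accuracy in polynomial time, by truncating the age and running backward induction for each $s_0$. The *memory gap* is

$$
G=\sup\,(\mathrm{REL}-\mathrm{OPT}),
$$

where the supremum is over reset MDPs with rational $B,\nu,d,r$.

### 5.2 From Gaps to Hardness

**Theorem 2.** *Fix $w$, a rational $\theta$, a rational reset MDP $\mathcal M$, and $\epsilon>0$. It is NP-hard to distinguish reset MDPs with $\mathrm{OPT}\ge\mathrm{REL}(\mathcal M)-\epsilon$ from those with $\mathrm{OPT}\le\mathrm{OPT}(\mathcal M)+\epsilon$. Consequently:*

*(a) Unless NP = RP, we have $\mathcal L(w,\omega)\ge G$.*

*(b) Unless P = NP, $G$ is the infimum of the lengths $\Delta$ for which a polynomial-time algorithm finds an interval of length $\Delta$ containing OPT in every reset MDP.*

*Proof.* See Appendix C. ∎

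Part (b) says that backward induction is a worst-case optimal way to estimate the best stationary return. For $\theta=1$, every single-agent MDP is a reset MDP.

### 5.3 Size of the Memory Gap

For a sequence $x$, write $x^{+\tau}$ for the shifted sequence $(x_{k+\tau})_{k\ge0}$. For summable sequences $f$ and $h$, define

$$
\chi(f,h)=\min_{t\in[0,1]}\|tf-(1-t)h\|_1 .
$$

Our examples have one decision, which can be reached either directly or after a delay.

**Lemma 1.** *Let $\tau\ge1$, and let $a_0,a_1,b_0,b_1\ge0$ be rational with $a_0+a_1\le1$ and $b_0+b_1\le1$. Then $G\ge\chi(f,h)$ for*

$$
f=a_0u+b_0v,\qquad h=(a_1u+b_1v)^{+\tau}.
$$

*Proof.* Fix a rational $\phi\in[-1,1]^{\{0,\dots,K\}}$. The base kernel is deterministic. It has a decision state $\star$, a corridor whose entrance leads to $\star$ in $\tau$ steps, and an absorbing sink. The distribution $d$ puts mass $a_0$ on $\star$, mass $a_1$ on the entrance, and the rest on the sink. The distribution $\nu$ does the same with $b_0$ and $b_1$.

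The two actions at $\star$ start separate paths to the sink. At $k=0,\dots,K$ steps after the decision, the first path pays $\max\{\phi_k,0\}$ and the second pays $\max\{-\phi_k,0\}$. All other rewards are zero.

Suppose the first action has probability $x$ after a direct arrival and $x'$ after a delayed one. The return is then a constant plus $x\langle f,\phi\rangle+x'\langle h,\phi\rangle$. An informed policy can take $(x,x')=(1,0)$, while a stationary policy has $x=x'$. Hence

$$
G\ge\min\{\langle f,\phi\rangle,-\langle h,\phi\rangle\}=\min_{t\in[0,1]}\langle tf-(1-t)h,\phi\rangle .
$$

By the minimax theorem, the supremum over $\phi$ equals $\min_t\sum_{k\le K}|tf_k-(1-t)h_k|$. The omitted tail vanishes uniformly in $t$ as $K\to\infty$. ∎

If $G$ is small, Lemma 1 shows that these age profiles are nearly proportional to one another. The next theorem shows that $w$ must then be nearly geometric, with a linear dependence between the two errors.

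**Theorem 3.** *For every $w$ and every $\theta\in[1/3,1]$, we have $G\ge\max\{1/408,\ 1-15p\}\,D$.*

*Proof.* See Appendix D. ∎

### 5.4 Main Results

**Theorem 4.** *Assume NP ≠ RP. For all round weights $w$ and all $\omega\in[1,\infty]$,*

$$
\max\{1/408,\ 1-15p\}\cdot D\ \le\ \mathcal L(w,\omega)\ \le\ 2D .
$$

*Proof.* The upper bound is Theorem 1. For rational $\theta$, the lower bound follows from Theorems 2 and 3. Otherwise, take rational $\theta'\uparrow\theta$ with $\theta'\ge1/3$, which is possible because $\theta\ge1/e$. The optimal loss is nondecreasing in $\theta$. Both $D$ and $p$ change by at most $2\sup_k(\theta^k-\theta'^k)$, which tends to zero. ∎

Together with Proposition 1 and the trivial bound $\mathcal L\le1$, this answers our question.

**Corollary 1.** *Assume NP ≠ RP. For episodes of length $M\ge2$,*

$$
\mathcal L=\Theta\big(\min\{1,\omega^2/M^2\}\big),
$$

*with universal constants. If $\omega\to\infty$ and $M/\omega\to\infty$, then*

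$$
(\ln2-o(1))\,\frac{\omega^2}{M^2}\ \le\ \mathcal L\ \le\ (2\ln 2+o(1))\,\frac{\omega^2}{M^2}.
$$

Theorem 4 also shows that only geometric weights admit efficient learning with $\mathcal L=0$.

Long episodes alone do not give a second-order rate. Consider the present-biased weights $w=\xi g^0+(1-\xi)g^\gamma$, for which $D\le2\xi$. Every geometric sequence satisfies $g_1=g_0(1-g_0)$, and $x(1-x)$ is 1-Lipschitz on $[0,1]$. Therefore

$$
D\ge\theta\,|w_0(1-w_0)-w_1|=\theta\xi(1-\xi)\gamma^2 .
$$

For $\xi=1-\gamma=1/M$ with $M\ge2$, the optimal loss is thus $\Theta(1/M)$.

The instances of Theorem 2 grow quickly with $M$. This leaves open whether a factor polynomial in $|S|$ could buy a better exponent of $M$. A separate reduction rules this out.

**Theorem 5.** *Let the episode length $M\ge3$ be part of the input. It is NP-hard to find a stationary policy with return at least $\mathrm{OPT}-1/(3000M^2)$, even with two actions and $\omega=1$. Moreover, unless P = NP, no algorithm running in time $\mathrm{poly}(n,M)$ guarantees error $\mathrm{poly}(|S|)\,M^{-2-\epsilon}$ for a fixed $\epsilon>0$.*

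*Proof.* See Appendix E. ∎

## 6. Related Work

**Learning with a Changing Partner.** Radanovic et al. (2019) build on the online MDP framework of Even-Dar et al. (2009). Their hardness result, which uses that of Abbasi-Yadkori et al. (2013), needs a partner whose change per episode does not vanish. Lee et al. (2020) obtain a better dependence on $T$ against slowly changing opponents in episodic stochastic games, and Erez et al. (2023) bound regret through the path length of the agents' policies. In these episodic models a policy may depend on the round, so the loss studied here does not arise.

**Complexity of Stationary Policies.** The closest result that we know is due to Chatterjee and Doyen (2019), who show that exact stationary planning with a fixed horizon is NP-complete in deterministic graphs. Inapproximability of stationary policies is known under partial observability (Lusena et al., 2001) and under constraints on subprocesses (Gan and Mandal, 2026). These results do not give an optimal error rate under mixing. Our bounds apply to fully observed, unconstrained MDPs, and an algorithm matches them for each choice of weights and mixing time.

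**Discounting.** The first-order agreement of discounted and finite-horizon returns follows from the classical expansion into gain and bias (Blackwell, 1962; Puterman, 1994). The surrogate MDP of Section 4 is also standard. Geometric discounting has long been singled out by time consistency (Strotz, 1955; see also Lattimore and Hutter, 2011). Theorem 4 gives a quantitative, computational counterpart. Stability of the memoryless property is a classical topic (Azlarov and Volodin, 1986), and we prove the version that we need.

**Hardness of Approximation.** Theorem 2 is modeled on Raghavendra's (2008) conversion of integrality gaps into hardness, but it starts from ordinary Label Cover. Its channel uses long codes and their standard decoding (Bellare et al., 1998; Håstad, 2001), together with dummy questions in the style of Feige and Kilian (2000). The idea that a memoryless policy can keep its memory in the environment appears in Peshkin et al. (1999).

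## 7. Conclusion

We have shown that the $\omega/M$ loss of average-reward learning can be reduced to order $\omega^2/M^2$, and no further in polynomial time unless NP = RP. For arbitrary round weights, discounting is optimal up to a universal constant. The exact constant for learning remains open. In particular, we do not know whether a stationary policy with return $\mathrm{REL}-G-\epsilon$ can always be found efficiently in a reset MDP.

## A. List of Appendices

- Appendix B estimates $D$ for episodes of fixed length (Proposition 1).
- Appendix C turns memory gaps into hardness (Theorem 2).
- Appendix D bounds the memory gap from below (Theorem 3).
- Appendix E gives the reduction whose state space does not depend on $M$ (Theorem 5).

## B. Proof of Proposition 1

**Upper bounds.** We have $p\le1/(M(1-\theta))\le(\omega+1)/M$. Let $\gamma=1-1/M$. For $k<M$, we have $0\le w_k-g_k^\gamma=(1-\gamma^k)/M\le k/M^2$. For $k\ge M$, we have $g^\gamma_k\le1/M\le k/M^2$. Hence

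$$
D_\gamma\le\frac{\theta}{(1-\theta)^2M^2}=\frac1{4M^2\sinh^2(1/(2\omega))}\le\frac{\omega^2}{M^2}.
$$

**Lower bound.** Since $D$ is nondecreasing in $\omega$, we may assume $\omega\le M$. Let $j=\max\{1,\lfloor\omega/2\rfloor\}$. Then $j\ge\omega/4$, $2j\le M$, and $\theta^k\ge1/e$ for $k<2j$.

Under $w$, each of the first two blocks of $j$ rounds has mass $x=j/M$. Under $g^\gamma$, their masses are $y=1-\gamma^j$ and $y-y^2$. So for every $\gamma$,

$$
eD_\gamma\ge|x-y|+|x-y+y^2|\ge\max\{|x-y|,y^2\}\ge x^2/4. \tag{4}
$$

The last step considers $y\ge x/2$ and $y<x/2$ separately. Since $64e<200$, the bound follows.

**Asymptotics.** Let $\varepsilon=\omega/M\to0$. We need only consider $\gamma$ with $D_\gamma\le\varepsilon^2$, and for these (4) gives $y=x+O(\varepsilon^2)$. Since $y\le j(1-\gamma)\le-\ln(1-y)$, we get

$$
1-\gamma=\frac1M+\frac{b\,\omega}{M^2}\qquad\text{with } b=O(1).
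$$

For bounded $b$, Taylor's theorem gives

$$
w_k-g_k^\gamma=\frac{k-b\omega}{M^2}+O\Big(\frac{k\omega+k^2}{M^3}\Big)
$$

for all $k$. For $k\ge M$, the error term absorbs the missing $1/M$. Summing with weights $\theta^k$ and letting $\omega\to\infty$, we obtain

$$
D_\gamma=\varepsilon^2\Big(\int_0^\infty e^{-t}|t-b|\,dt+o(1)\Big),
$$

uniformly for bounded $b$. The integral is smallest at the median $b=\ln2$, where it equals $\ln 2$. ∎

## C. Proof of Theorem 2

A Label Cover instance is a bipartite multigraph with sides $U_1,U_2$ and no isolated vertices. It has alphabets $\Lambda_1,\Lambda_2$ and a map $\mathrm{pr}_e:\Lambda_1\to\Lambda_2$ for each edge $e$. A labeling $\ell$ satisfies $e=(a,b)$ if $\mathrm{pr}_e(\ell(a))=\ell(b)$. We use the following result (Arora et al., 1998; Raz, 1998).

*For every $\varsigma>0$ there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied (YES) from instances in which at most a fraction $\varsigma$ can be satisfied (NO).*

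### C.1 A keyed channel

**Lemma 2.** *Fix a finite message set $\Sigma$ and $\zeta>0$, and let $\varsigma$ be small enough. From a Label Cover instance one can construct, in polynomial time, finite probability spaces $(X,\mu_X)$ and $(Y,\mu_Y)$, a key set $\mathcal K$, and distributions $C(x,\kappa,m)$ on $Y$ for $(x,\kappa,m)\in X\times\mathcal K\times\Sigma$, with the following properties.*

*(i) For a YES instance, there are maps $\mathrm{key}:X\to\mathcal K$ and $\mathrm{dec}:Y\to\Sigma$ such that $\mathrm{dec}(y)=m$ whenever $y\sim C(x,\mathrm{key}(x),m)$. Moreover, $\mathrm{dec}(y)$ is uniform when $y\sim\mu_Y$.*

*(ii) For a NO instance, every $F:Y\to[0,1]$ satisfies*

$$
\mathbb E_{x\sim\mu_X}\max_{\kappa,m}\big|\mathbb E_{C(x,\kappa,m)}F-\mathbb E_{\mu_Y}F\big|\le\zeta .
$$

*Proof.* Take $N=\lceil\zeta^{-2}\rceil$ and $\varsigma\le\zeta^2/|\Sigma|$. Let $X=U_1^N$, with independent coordinates distributed as the first endpoint of a uniform edge. Let $Y=U_2\times\Sigma^{\Lambda_2}$. Under $\mu_Y$, the vertex is the second endpoint of a uniform edge, and the table in $\Sigma^{\Lambda_2}$ is uniform and independent. Let $\mathcal K=\Lambda_1^N$.

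To sample from $C(x,\kappa,m)$, choose $i\in\{1,\dots,N\}$ uniformly and choose a uniform edge $e=(x_i,b)$ at $x_i$. Output $(b,\xi)$, where the table $\xi$ is uniform subject to $\xi(\mathrm{pr}_e(\kappa_i))=m$.

For (i), take a satisfying labeling $\ell$, and set $\mathrm{key}(x)=(\ell(x_i))_{i\le N}$ and $\mathrm{dec}(b,\xi)=\xi(\ell(b))$.

For (ii), let $\xi$ be uniform and define

$$
\bar F(b)=\mathbb E\,F(b,\xi),\qquad F_{b,j}(m)=\mathbb E[F(b,\xi)\mid\xi(j)=m]-\bar F(b),\qquad I_{b,j}=\frac4{|\Sigma|}\sum_mF_{b,j}(m)^2 .
$$

For fixed $b$, the functions $F_{b,j}(\xi(j))$ are the projections of $F(b,\cdot)-\bar F(b)$ onto mutually orthogonal subspaces. Hence $\sum_jI_{b,j}\le4\operatorname{Var}_\xi F(b,\xi)\le1$.

Let $\psi(a)=\max_{l\in\Lambda_1}\mathbb E[I_{b,\mathrm{pr}_e(l)}\mid a]$, where $e=(a,b)$ is a uniform edge at $a$. Label each $a$ by a maximizer, and give each $b$ the label $j$ with probability at least $I_{b,j}$. This labeling satisfies an expected fraction of at least $\mathbb E\psi(a)$ of the edges. Thus $\mathbb E\psi(a)\le\varsigma$.

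Now write

$$
\mathbb E_{C(x,\kappa,m)}F-\mathbb E_{\mu_Y}F=\frac1N\sum_i\big(\mathbb E[\bar F(b)\mid x_i]-\mathbb E_{\mu_Y}F\big)+\frac1N\sum_i\mathbb E\big[F_{b,\mathrm{pr}_e(\kappa_i)}(m)\mid x_i\big].
$$

The first average does not depend on $(\kappa,m)$. Its terms are independent and centered, with variance at most $1/4$. Its expected absolute value is therefore at most $1/(2\sqrt N)\le\zeta/2$.

For the second average, note that $|F_{b,j}(m)|\le\frac12\sqrt{|\Sigma|I_{b,j}}$. By Jensen's inequality, its absolute value is at most $\frac1{2N}\sum_i\sqrt{|\Sigma|\psi(x_i)}$, simultaneously for all $(\kappa,m)$. The expectation of this bound is at most $\frac12\sqrt{|\Sigma|\varsigma}\le\zeta/2$. ∎

### C.2 The reduction

Let $\mathcal M$ have states $S$, actions $A_1$, and data $B,\nu,d,r$. Choose $K\ge1$ with $Z_{K+1}\le\epsilon/3$. Choose $\Sigma\supseteq S\times\{1,\dots,K\}$ with $|\Sigma|\ge3K|S|/\epsilon$, and put $\zeta=\epsilon/(3K|A_1|)$. These are all constants. Apply Lemma 2.

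The new reset MDP has states $(s,x,y)\in S\times X\times Y$, actions $(a,\kappa,m)\in A_1\times\mathcal K\times\Sigma$, and rewards $r(s,a)$. Its base kernel draws, independently,

$$
s'\sim B(s,a,\cdot),\qquad x'\sim\mu_X,\qquad y'\sim C(x,\kappa,m).
$$

Its initial and reset distributions are $d\times\mu_X\times\mu_Y$ and $\nu\times\mu_X\times\mu_Y$.

**YES instances.** Let $\sigma$ be an informed policy of $\mathcal M$ whose return is within $\epsilon/3$ of $\mathrm{REL}(\mathcal M)$. We define a stationary policy at $(s,x,y)$. If $\mathrm{dec}(y)\in S\times\{1,\dots,K\}$, call this pair $(s_0,k)$. Otherwise put $(s_0,k)=(s,0)$. Play

$$
a\sim\sigma(\cdot\mid s,s_0,k),\qquad\kappa=\mathrm{key}(x),\qquad m=(s_0,\min\{k+1,K\}).
$$

At age 0, $\mathrm{dec}(y)$ is uniform and independent of $s$. It lies outside $S\times\{1,\dots,K\}$ with probability at least $1-\epsilon/3$. On this event, the policy follows $\sigma$ exactly at ages $0,\dots,K$. Later ages have total weight at most $\epsilon/3$. By (3), the return is at least $\mathrm{REL}(\mathcal M)-\epsilon$.

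**NO instances.** Let $\tilde\pi$ be any stationary policy of the new MDP. Define a stationary policy of $\mathcal M$ by

$$
\pi(a\mid s)=\mathbb E_{x\sim\mu_X,\,y\sim\mu_Y}\sum_{\kappa,m}\tilde\pi(a,\kappa,m\mid s,x,y).
$$

Let $H_k(s,y)$ be the expected reward at step $k$ under $\tilde\pi$ and the new base kernel, starting from $(s,x,y)$ with $x\sim\mu_X$. Let $\bar H_k(s)=\mathbb E_{y\sim\mu_Y}H_k(s,y)$, so that $\bar H_0=r_\pi$. With $F_{s,a}=\sum_{s'}B(s,a,s')H_k(s',\cdot)$, we have

$$
\bar H_{k+1}(s)=\mathbb E_{x\sim\mu_X,\,y\sim\mu_Y}\sum_{a,\kappa,m}\tilde\pi(a,\kappa,m\mid s,x,y)\;\mathbb E_{C(x,\kappa,m)}F_{s,a}.
$$

Replacing $C(x,\kappa,m)$ by $\mu_Y$ turns the right side into $(B_\pi\bar H_k)(s)$. By Lemma 2(ii), applied once for each $a$, the replacement changes it by at most $|A_1|\zeta$. Induction gives $\|\bar H_k-B_\pi^kr_\pi\|_\infty\le k|A_1|\zeta$. By (3),

$$
V(\tilde\pi)=\sum_k(u_kd+v_k\nu)\bar H_k\le V(\pi)+K|A_1|\zeta+Z_{K+1}\le\mathrm{OPT}(\mathcal M)+\epsilon .
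$$

### C.3 Consequences

For (a), suppose that a learner satisfies Definition 1 with $\Delta<G$. Choose $\mathcal M$ and $\epsilon$ with $\mathrm{REL}(\mathcal M)-\mathrm{OPT}(\mathcal M)\ge\Delta+6\epsilon$. Run the learner on the new MDP for a polynomial number of episodes, chosen so that $\mathbb ER_V(T)/T\le\Delta+\epsilon$.

The regret is nonnegative because the partner is fixed. By Markov's inequality, $R_V(T)/T\le\Delta+2\epsilon$ with probability at least $\epsilon/(\Delta+2\epsilon)$. For a YES instance, some played policy then has return at least $\mathrm{OPT}(\mathcal M)+3\epsilon$. For a NO instance, no policy exceeds $\mathrm{OPT}(\mathcal M)+\epsilon$. Returns can be evaluated to within $\epsilon/2$ by truncation. We can thus decide Label Cover with one-sided error, and NP = RP.

For (b), the interval $[\mathrm{REL}-G,\mathrm{REL}]$ contains OPT, and its endpoints can be computed to any fixed accuracy. Conversely, intervals of length $\Delta<G$ separate YES from NO instances for the choice of $\mathcal M$ and $\epsilon$ above. ∎

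## D. Proof of Theorem 3

All norms in this appendix are $\ell_1$ norms.

### D.1 Long episodes

We show that $G\ge(1-15p)D$. We may assume $p<1/15$, which implies $\theta<1$. Lemma 1 with $a_0=b_1=1$ and $\tau=1$ gives

$$
G\ge\chi:=\chi(u,v^{+1}).
$$

Taking $t=1$ in the definition shows that $\chi\le p$. Now let $t$ attain the minimum. Comparing total masses gives $(1-t)\|v^{+1}\|\le\chi+tp\le2p$. Since $\|v^{+1}\|=1-p-v_0\ge\theta-p\ge4/15$, we obtain

$$
1-t\le15p/2<1/2 .
$$

Put $c=(1-t)/t$ and $b=c\,\theta(1-\theta)$. By the definitions of $u$ and $v$,

$$
\sum_k\theta^k|w_k-bW_{k+2}|=\chi/t .
$$

Let $\gamma\in(0,1]$ solve $1-\gamma=b\gamma^2$. Then $g_k^\gamma=b\gamma^{k+2}=b\big(1-\sum_{j\le k+1}g_j^\gamma\big)$, while $W_{k+2}=1-\sum_{j\le k+1}w_j$. Therefore

$$
D_\gamma\le\frac\chi t+b\sum_k\theta^k\sum_{j\le k+1}|w_j-g_j^\gamma|\le\frac\chi t+\frac{b}{\theta(1-\theta)}D_\gamma=\frac\chi t+cD_\gamma .
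$$

It follows that $\chi\ge t(1-c)D_\gamma=(2t-1)D_\gamma\ge(1-15p)D$.

### D.2 Arbitrary weights

Let $\mathcal H=\{z^{+\tau}:\tau\ge1\}\cup\{v^{+1}\}$, and define

$$
\delta=\sup_{h\in\mathcal H}\big\|\,h-\|h\|\,z\,\big\| .
$$

We show that $\delta\le8G$ and $D\le51\delta$.

**Step 1: $\delta\le8G$.** Apply Lemma 1 with $a_0=b_0=b_1=\frac12$ and $a_1\in\{0,\frac12\}$. This gives $G\ge\frac12\chi(z,h)$ for every $h\in\mathcal H$.

Let $c=\|h\|\le1$, and let $\mathrm{sg}$ be the sequence of signs of $cz-h$. Define

$$
\phi_k=\frac12\Big(\mathrm{sg}_k-\frac{\langle z+h,\mathrm{sg}\rangle}{1+c}\Big)\in[-1,1].
$$

Then $\langle z+h,\phi\rangle=0$. Also $\langle cz-h,\phi\rangle=\frac12\|cz-h\|$, because $cz-h$ sums to zero. Hence

$$
\langle z,\phi\rangle=-\langle h,\phi\rangle=\frac{\|cz-h\|}{2(1+c)} .
$$

Testing $tz-(1-t)h$ against $\phi$ gives $\chi(z,h)\ge\|cz-h\|/4$, as required.

**Step 2: $\|z-g^\beta\|\le6\delta$ for some $\beta\in[0,1)$ with $\beta\le\theta$.** The function $q\mapsto\sum_{\tau\ge0}(1-q)q^\tau Z_\tau$ is continuous on $[0,1)$. It equals 1 at $q=0$ and tends to 0 as $q\to1$. Choose $q$ at which it equals $\frac12$. Since $Z_0=1$ and $Z_\tau\le\theta^\tau$,

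$$
1-q\le\frac12\le\frac{1-q}{1-q\theta}.
$$

So $\beta=(2q-1)/q$ lies in $[0,1)$ and is at most $\theta$.

Let $f=\sum_{\tau\ge0}(1-q)q^\tau z^{+\tau}$ and $e=f-z/2$. The sequence $e$ is an average of the sequences $z^{+\tau}-Z_\tau z$. Thus $\|e\|\le\delta$ and $\sum_ke_k=0$.

By construction, $f_k=(1-q)z_k+qf_{k+1}$. Substituting $z=2(f-e)$ yields

$$
f_{k+1}=\beta f_k+2(1-\beta)e_k .
$$

Summing over $k$ gives $f_0=(1-\beta)/2$. The sequence $y=f-g^\beta/2$ therefore satisfies the same recurrence, with $y_0=0$. It follows that $\|y\|\le\beta\|y\|+2(1-\beta)\delta$, and so $\|y\|\le2\delta$. Finally, $\|z-g^\beta\|=2\|y-e\|\le6\delta$.

**Step 3: $D\le51\delta$.** Put $\gamma=\beta/\theta$ and $\kappa=(1-\theta)/\theta\le2$. Then $v_k=\kappa Z_{k+1}$. Define $v^*_k=\kappa\beta^{k+1}$, and note that

$$
g_k^\beta-v_k^*=(1-\gamma)\beta^k=\theta^kg_k^\gamma .
$$

Since $z_k-v_k=\theta^kw_k$, we get

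$$
D\le D_\gamma\le\|z-g^\beta\|+\|v-v^*\|\le6\delta+\|v-v^*\|. \tag{5}
$$

If $\theta=1$, then $v=v^*=0$ and we are done. Assume that $\theta<1$.

The distributions $z$ and $g^\beta$ are within total variation distance $3\delta$. Their tails therefore differ by at most $3\delta$, and

$$
|v_k-v_k^*|\le3\kappa\delta\quad\text{for all }k. \tag{6}
$$

With $c=\|v^{+1}\|\le1$, the definition of $\delta$ and Step 2 give $\|v^{+1}-cg^\beta\|\le7\delta$. Also $(v^*)^{+1}=c^*g^\beta$ for some $c^*\ge0$.

To compare $c$ with $c^*$, we test against the sequence $(\theta^k)_k$. Since $\beta\le\theta$,

$$
\sum_k\theta^kg_k^\beta=\frac{1-\beta}{1-\theta\beta}\ge\frac12 .
$$

Using (6), we obtain

$$
\tfrac12|c-c^*|\le7\delta+\frac{3\kappa\delta}{1-\theta}=7\delta+\frac{3\delta}\theta\le16\delta .
$$

Consequently, $\|v-v^*\|\le|v_0-v_0^*|+7\delta+|c-c^*|\le45\delta$. With (5) and Step 1, we conclude that $D\le51\delta\le408G$. ∎

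## E. Proof of Theorem 5

It is NP-hard to approximate weighted Max-Cut within any constant ratio greater than $16/17$ (Håstad, 2001; Trevisan et al., 2000). Take a loopless graph with nonnegative edge weights $c_e$ that sum to one. Its maximum cut has weight $\mathrm{MC}\ge\frac12$.

We build a reset MDP with $\theta=1/3<1/e$ and $d=\nu$. By (3), its return is $\sum_kz_k\,dB_\pi^kr_\pi$. For $M\ge3$ and $k\le2$,

$$
z_k=3^{-k}\Big(\frac23+\frac{1-2k}{3M}\Big),\qquad\text{and so}\qquad \Delta:=z_1^2-z_0z_2=\frac4{81M^2}.
$$

There is one state for each edge and each vertex, together with a payoff state and an absorbing sink. The distribution $d$ puts mass $c_e/2$ on edge $e$ and mass $\frac14\sum_{e\ni i}c_e$ on vertex $i$. The base kernel and the rewards are as follows.

- At an edge, the learner chooses an endpoint and moves there, with reward 0.
- At a vertex, the action *now* pays $z_1+z_2$ and leads to the sink. The action *later* pays 0 and leads to the payoff state.
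- The payoff state pays $z_0+z_1$ and leads to the sink, which pays 0.

At a vertex reached at age $k$, the advantage of *now* over *later* is $z_k(z_1+z_2)-z_{k+1}(z_0+z_1)$. This equals $-\Delta$ for $k=0$ and $\Delta$ for $k=1$.

Let $y_i$ be the probability of *now* at vertex $i$, and let $x_{e,i}$ be the probability of choosing $i$ at edge $e$. For a constant $V_0$,

$$
V(\pi)=V_0+\frac\Delta2\sum_ec_e\sum_{i\in e}\Big(x_{e,i}-\frac12\Big)y_i\ \le\ V_0+\frac1{81M^2}\sum_{e=\{i,j\}}c_e|y_i-y_j| .
$$

Equality holds if each edge chooses an endpoint with the larger $y_i$. The last sum is the average weight of the cuts $\{i:y_i>t\}$ over uniform $t\in[0,1]$. Hence $\mathrm{OPT}=V_0+\mathrm{MC}/(81M^2)$.

Given a policy with error at most $1/(3000M^2)$, the best of its threshold cuts has weight at least

$$
\mathrm{MC}-0.027\ \ge\ 0.946\,\mathrm{MC},
$$

and $0.946>16/17$. This proves the first claim.

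The number of states does not depend on $M$. We can therefore take $M$ to be a polynomial in $|S|$ large enough that $\mathrm{poly}(|S|)\,M^{-\epsilon}\le1/3000$, which proves the second claim. ∎
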